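# The Asymmetry of the Fischer-Burmeister Function on Second-Order Cones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a second-order cone, the smoothed Fischer-Burmeister function has Newton matrices that are positive definite but in general not symmetric. We ask how large the asymmetry can be. We prove that the numerical range always lies in the sector of half-angle $\pi/4$, and that this angle is best possible in every dimension $n\ge3$. For optimization problems satisfying the usual convexity and rank assumptions, the symmetric part then preconditions the Newton system with convergence factor $\sqrt2-1$, whatever the data, the iterate and the smoothing parameter. We also prove that the level sets of the function are always 3-cyclically monotone but need not be 4-cyclically monotone, and we find their order of cyclic monotonicity up to an additive constant. Finally, we consider an irreducible symmetric cone and residuals at most $\rho\ge1$ times the smoothing parameter. The worst tangent of the angle then has exact order $1$, $\sqrt\rho$ or $\rho$, according as the rank is two, three or at least four.

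## 1 Introduction

Let $\mathcal K^n=\{(x_1,x_2)\in\Re\times\Re^{n-1}\mid \|x_2\|\le x_1\}$ be the *second-order cone* (SOC). It is the cone of squares for the Jordan product $x\cdot y=(x^Ty,\ y_1x_2+x_1y_2)$, whose unit is $e=(1,0)$. We write $L_x$ for the symmetric matrix of the map $y\mapsto x\cdot y$. Fukushima, Luo and Tseng [8] carried two kinds of smoothing functions from the nonnegative orthant to this cone: the Chen-Mangasarian class and the smoothed Fischer-Burmeister function

$$\phi_\mu(x,y)=x+y-z,\qquad z=(x^2+y^2+2\mu^2e)^{1/2},\qquad \mu>0. \tag{1.1}$$

When such a function is used to solve an optimization problem, each cone contributes one block to the reduced Newton system [8, Section 7]. For (1.1), this block is

$$D=L_{z-y}^{-1}L_{z-x}. \tag{1.2}$$

We call $D$ the *Newton matrix* at $(x,y)$. On the orthant it is diagonal, and its Chen-Mangasarian counterpart is always symmetric. The matrix (1.2) is in general not symmetric, although its symmetric part is positive definite by [8, Lemma 3.1]. In this paper, we ask how far from symmetric it can be.

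There is a local and a global way to measure this. If a matrix $M$ has a positive definite symmetric part $H$ and skew-symmetric part $S$, its *angle* $\theta(M)\in[0,\pi/2)$ is defined by

$$\tan\theta(M)=\|H^{-1/2}SH^{-1/2}\|=\max_{u,v\ne0}\frac{|\langle u,Sv\rangle|}{\|u\|_H\|v\|_H},\qquad \|u\|_H^2=\langle u,Hu\rangle. \tag{1.3}$$

This is the half-angle of the smallest sector about the positive real axis containing the complex numerical range of $M$. It is unchanged by transposition and by congruence.

For the global measure, call a set of pairs $(x,y)$ *$N$-cyclically monotone* if any $N$ of its members satisfy

$$\sum_{k=1}^N\langle y^{(k)},x^{(k+1)}-x^{(k)}\rangle\ge0, \tag{1.4}$$

with indices taken modulo $N$. This is the usual notion for the relation $x\mapsto -y$. Since points may be repeated, the property for $N$ implies the property for $N-1$. The *cyclic order* of the set is the supremum of the admissible $N$. By Rockafellar's theorem [15], it is infinite exactly when the relation is contained in the subdifferential of a convex function.

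Our answers are as follows. For $c\in\Re^n$, let

$$\varepsilon=\frac{2|c_1|\,\|c_2\|}{\|c\|^2+2\mu^2}\in[0,1). \tag{1.5}$$

1. If $\phi_\mu(x,y)=c$, then $\tan\theta(D)\le\varepsilon$. Thus $\theta(D)<\pi/4$ at every point. For $n\ge3$ the constant $\pi/4$ cannot be lowered (Corollary 3.1).

2. For $n\ge3$ and $\varepsilon>0$, the cyclic order of the level set $\{\phi_\mu=c\}$ lies between $4\pi/\varepsilon-27$ and $4\pi/\varepsilon$. It is never less than 3, and it equals 3 when $\varepsilon$ is near 1 (Proposition 4.2). The uniform lower bound amounts to the inequality
$$L_x^{-1}y+L_y^{-1}z+L_z^{-1}x-3e\in\mathcal K^n\qquad\forall x,y,z\in\operatorname{int}\mathcal K^n,$$
whose four-term analogue is false (Proposition 4.1).

3. On an irreducible symmetric cone, the supremum of $\tan\theta(D)$ over $\|\phi_\mu\|_\infty\le\rho\mu$, with $\rho\ge1$, has order $1$ in rank two, $\sqrt\rho$ in rank three, and $\rho$ in all higher ranks. The constants do not depend on the cone (Proposition 5.1).

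In particular, among symmetric cones, a uniform angle bound below $\pi/2$ and 3-cyclic monotonicity each characterize the products of SOCs. In Section 6 we use the first result to solve the nonsymmetric Newton system with one Cholesky factorization and a fixed recurrence.

The closest earlier results concern positive definiteness. Besides [8, Lemma 3.1], they include work on the interior-point direction of Alizadeh, Haeberly and Overton [1], whose matrix has the same form as (1.2). Shida, Shindoh and Kojima [16] proved that this direction exists when the Jordan product of the iterates is positive semidefinite, and Monteiro and Pang [12] studied the underlying nonlinear map. For SOC, Monteiro and Tsuchiya [13] analyzed the direction in a narrow neighborhood of the central path. We know of no earlier bound on the angle that is uniform in the iterate, and of no result on cycles of length greater than two. The recent complexity analysis in [6] concerns a smoothing system that comes from a scalar minimax function, where the present question does not arise.

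The link between angles and cyclic monotonicity for linear maps is due to Asplund [2]; see also [3]. Our proofs also use the biquadratic form of Choi and Lam [4] and Reshetnyak's majorization theorem [14].

In what follows, $x\succeq y$ (respectively, $x\succ y$) means that $x-y$ lies in the cone under discussion (respectively, in its interior). The largest absolute spectral value of $x$ is $\|x\|_\infty$. Matrix norms without a subscript are operator norms.

## 2 Level Sets and Newton Matrices

This section collects facts that are known in substance. For later use, we state them for any symmetric cone $\mathcal K$, viewed as the cone of squares of a Euclidean Jordan algebra $\mathcal V$ [7]. The formulas (1.1) and (1.2) make sense in this setting. Let

$$\{u,z,v\}=(u\cdot z)\cdot v+(v\cdot z)\cdot u-(u\cdot v)\cdot z,\qquad P(u)z=\{u,z,u\}.$$

**Property 2.1**

1. *$P(u)$ is self-adjoint and maps $\mathcal K$ into itself* [7, Chaps. II and III].
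2. *If $a\succ0$, then $L_a$ is positive definite and $L_a^{-1}=\int_0^\infty P(\exp(-sa/2))\,ds$. Hence $L_a^{-1}$ maps $\mathcal K$ into $\mathcal K$ and $\operatorname{int}\mathcal K$ into $\operatorname{int}\mathcal K$.*
3. *If $z\succ0$ and $z^2\succ x^2$, then $z\succ x$* [8, 10].

The formula in the second item follows from $P(\exp u)=\exp(2L_u)$ [7, Chap. II]. For $w\succ0$, define

$$\Gamma_w=\{(a,b)\mid a\succ0,\ b\succ0,\ a\cdot b=w\}=\{(a,L_a^{-1}w)\mid a\succ0\}.$$

**Proposition 2.1** *Let $c\in\mathcal V$ and $w=\frac12c^2+\mu^2e$.*

(a) *$\phi_\mu(x,y)=c$ if and only if $(a,b)=(x-c,y-c)$ belongs to $\Gamma_w$.*

(b) *In that case $D=L_a^{-1}L_b$, and $-D$ is the derivative of the map $a\mapsto L_a^{-1}w$. The symmetric part of $D$ is positive definite, and $\theta(D)=\theta(L_aL_b)$.*

**Proof.** (a) Expansion gives

$$(x+y-c)^2-(x^2+y^2+2\mu^2e)=2(a\cdot b-w). \tag{2.1}$$

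If $\phi_\mu(x,y)=c$, then $a\cdot b=w$. Also, $a=z-y\succ0$ and $b=z-x\succ0$ by Property 2.1. Conversely, if $(a,b)\in\Gamma_w$, then $(a+b)^2\succeq2w\succ c^2$. Hence $x+y-c=a+b+c\succ0$, and (2.1) shows that this vector equals $z$.

(b) The formula for $D$ follows from (1.2), and the derivative is obtained by differentiating $a\cdot b=w$. The matrix $D$ is congruent to $L_aDL_a=(L_aL_b)^T$. Finally, the definition of $P$ and the associativity of the inner product give

$$2\langle L_au,L_bu\rangle=\langle a\cdot b,u^2\rangle+\langle b,P(u)a\rangle, \tag{2.2}$$

which is positive for $u\ne0$. □

The sum in (1.4) is invariant under translations, so the level set $\{\phi_\mu=c\}$ has the same cyclic order as $\Gamma_w$. We denote this order by $N(w)$. Every $w\succeq\mu^2e$ arises from some $c$. Thus, after scaling, every $\Gamma_w$ is a translate of a level set.

The next lemma is one half of Asplund's criterion [2].

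**Lemma 2.1** *If $\Gamma_w$ is $N$-cyclically monotone and $N\ge3$, then $\theta(L_a^{-1}L_b)\le\pi/N$ for all $(a,b)\in\Gamma_w$.*

**Proof.** Let $H$, $S$ and $\theta$ be the symmetric part, the skew-symmetric part and the angle of $D=L_a^{-1}L_b$. We may assume $\theta>0$. Choose $H$-orthonormal vectors $u,v$ with $\langle Su,v\rangle=\tan\theta$, and let $h_k=\cos(2\pi k/N)u+\sin(2\pi k/N)v$. Apply (1.4) to the points of $\Gamma_w$ over $a+sh_k$, divide by $s^2$, and let $s\to0$. This gives

$$0\le\sum_k\langle Dh_k,h_k-h_{k+1}\rangle=N\Big(1-\cos\frac{2\pi}N-\tan\theta\,\sin\frac{2\pi}N\Big).$$

Hence $\tan\theta\le\tan(\pi/N)$. □

## 3 Angle of the Newton Matrix for SOC

In this section and the next, $\mathcal K=\mathcal K^n$ with $n\ge3$. For $n\le2$ the matrices $L_x$ commute with one another, so $D$ is symmetric.

For $w\succ0$, let $\varepsilon=\|w_2\|/w_1$. This agrees with (1.5) when $w=\frac12c^2+\mu^2e$. The following proposition computes the angle exactly.

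**Proposition 3.1** *Let $(a,b)\in\Gamma_w$, and put*

$$\alpha=a_2/a_1,\quad \beta=b_2/b_1,\quad \gamma=1+\alpha^T\beta,\quad \delta=\big(\|\alpha\|^2\|\beta\|^2-(\alpha^T\beta)^2\big)^{1/2}.$$

*Then $\theta=\theta(L_a^{-1}L_b)$ satisfies*

$$\sin^2\theta=\frac{\gamma\,\delta^2}{4(1-\|\alpha\|^2)(1-\|\beta\|^2)}\ \le\ \frac{\varepsilon^2}2. \tag{3.1}$$

**Proof.** Scaling $a$ and $b$ changes neither $\theta$ nor $\varepsilon$, so assume $a_1=b_1=1$. Then

$$L_aL_b=\begin{bmatrix}\gamma&(\alpha+\beta)^T\\ \alpha+\beta&I+\alpha\beta^T\end{bmatrix},\qquad w=(\gamma,\alpha+\beta).$$

Choose a plane $E\subseteq\Re^{n-1}$ containing $\alpha$ and $\beta$. The matrix is the direct sum of its restriction to $\Re\times E$ and an identity matrix. We may therefore assume $n=3$, in which case its determinant is

$$\Pi=(1-\|\alpha\|^2)(1-\|\beta\|^2).$$

The first row is the transpose of the first column. Hence $L_aL_b$ is congruent to $\operatorname{diag}\{\gamma,C\}$, where

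$$C=I+\alpha\beta^T-(\alpha+\beta)(\alpha+\beta)^T/\gamma,\qquad \det C=\Pi/\gamma.$$

The skew-symmetric part of this $2\times2$ matrix has off-diagonal entries $\pm\delta/2$. If $C_s$ is its symmetric part, then

$$\tan^2\theta=\frac{\delta^2}{4\det C_s},\qquad \det C=\det C_s+\frac{\delta^2}4.$$

Thus $\sin^2\theta=\delta^2/(4\det C)$, which is the equality in (3.1).

For the inequality, direct expansion gives

$$\Pi=\gamma^2-\|\alpha+\beta\|^2+\delta^2=\gamma^2(1-\varepsilon^2)+\delta^2. \tag{3.2}$$

The number $\delta$ is the area of the parallelogram spanned by $\alpha$ and $\alpha+\beta$. Since $\|\alpha\|<1$, we have $\delta\le\|\alpha+\beta\|=\varepsilon\gamma$. Then (3.2) yields

$$\varepsilon^2\Pi\ge\delta^2(1-\varepsilon^2)+\varepsilon^2\delta^2=\delta^2.$$

Together with $\gamma<2$, this proves (3.1). □

**Corollary 3.1** *For every $\mu>0$ and $x,y\in\Re^n$,*

$$\tan\theta(D)\le\varepsilon\le\frac{\|\phi_\mu(x,y)\|^2}{\|\phi_\mu(x,y)\|^2+2\mu^2}<1.$$

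*For each $\mu>0$ and $n\ge3$, the supremum of $\theta(D)$ is $\pi/4$. Moreover, every $\Gamma_w$ contains a pair with $\sin\theta(L_a^{-1}L_b)\ge\varepsilon/4$.*

**Proof.** The displayed bounds follow from (3.1) and (1.5).

For sharpness, let $a=(1,t,s,0,\dots,0)$ and $b=(1,t,-s,0,\dots,0)$, with $0<t<1$ and $0<s<1-t$. Then $a$, $b$ and $a\cdot b$ lie in $\operatorname{int}\mathcal K^n$. After scaling, we have $a\cdot b\succeq\mu^2e$, so $L_a^{-1}L_b$ is a Newton matrix. As $s\to1-t$, we have $\gamma\to2t$, $\varepsilon\to1$ and $\delta\to2t(1-t)>0$. By (3.1) and (3.2), $\sin^2\theta\to t/2$. Now let $t\to1$.

For the last assertion, assume $w_1=1$ and choose $\alpha$ orthogonal to $w_2$ with $\|\alpha\|^2=1/2$. The pair $a=(1,\alpha)$, $b=(2,w_2-2\alpha)$ belongs to $\Gamma_w$, and (3.1) gives $\sin^2\theta=\varepsilon^2/(16-8\varepsilon^2)$. □

## 4 Cyclic Monotonicity of the Level Sets for SOC

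A linear map with angle at most $\pi/4$ is 4-cyclically monotone [2], so Corollary 3.1 suggests that $N(w)\ge4$. We show in this section that the correct bound is 3.

For $w\in\mathcal K^n$ with $w_1=1$ and for $a,a'\succ0$, let

$$T_w(a,a')=\langle w,L_a^{-1}a'\rangle>0.$$

Since $T_w(a,a)=1$, the inequality (1.4) for $\Gamma_w$ reads $\sum_kT_w(a^{(k)},a^{(k+1)})\ge N$. Also, $T_w(sa,s'a')=(s'/s)T_w(a,a')$ for $s,s'>0$. It follows that this sum is at least $N$ for all cycles of length $N$ if and only if

$$\prod_{k=1}^NT_w(a^{(k)},a^{(k+1)})\ge1 \tag{4.1}$$

for all such cycles. Indeed, one direction is the arithmetic-geometric mean inequality. For the other, rescale the points so that all the factors are equal.

We will use the following formula, obtained by solving $a\cdot v=a'$:

$$L_a^{-1}a'=\Big(v_1,\ \frac{a_2'-v_1a_2}{a_1}\Big),\qquad v_1=\frac{a_1a_1'-a_2^Ta_2'}{a_1^2-\|a_2\|^2}. \tag{4.2}$$

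We also need an elementary lemma. Its second part is the nonnegativity of the Choi-Lam form [4].

**Lemma 4.1**

(a) *A symmetric $3\times3$ matrix with positive diagonal entries, negative off-diagonal entries and nonnegative determinant is positive semidefinite.*

(b) *If $\nu_1,\nu_2,\nu_3>0$ and $\nu_1\nu_2\nu_3=1$, then*

$$\sum_{k=1}^3(1+\nu_k)\xi_k^2\ge2(\xi_1\xi_2+\xi_2\xi_3+\xi_3\xi_1)\qquad\forall\xi\in\Re^3.$$

**Proof.** A positive diagonal congruence makes all off-diagonal entries equal to $-1$. The matrix is then a positive definite diagonal matrix minus a matrix of rank one, so it has at least two positive eigenvalues. This proves (a). The quadratic form in (b) has determinant $\nu_1\nu_2+\nu_2\nu_3+\nu_3\nu_1-3\ge0$, so (a) applies. □

**Proposition 4.1** *For all $x,y,z\in\operatorname{int}\mathcal K^n$,*

$$L_x^{-1}y+L_y^{-1}z+L_z^{-1}x\succeq3e. \tag{4.3}$$

*The corresponding inequality with four terms and right-hand side $4e$ fails for every $n\ge3$.*

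**Proof.** By self-duality, it suffices to examine (4.1) for $w=(1,\omega)$ with $\|\omega\|=1$. Up to a positive factor, each $a^{(k)}\succ0$ has the form

$$a^{(k)}=\Big(\frac{p_k+1}2,\ \frac{p_k-1}2\,\omega+\xi_k\Big),\qquad \omega^T\xi_k=0,\qquad s_k:=p_k-\|\xi_k\|^2>0.$$

Put

$$r_k=\frac{s_k+\|\xi_k-\xi_{k-1}\|^2}{s_{k-1}}.$$

In (4.2) with $a=a^{(k-1)}$ and $a'=a^{(k)}$, we find $v_1=(1+r_k)/2$, and hence

$$T_w(a^{(k-1)},a^{(k)})=\frac{p_k+r_k}{p_{k-1}+1}.$$

Thus (4.1) becomes

$$\prod_k(p_k+r_k)\ge\prod_k(p_k+1). \tag{4.4}$$

Replacing each $\xi_k$ by its norm preserves $p_k$ and $s_k$ and does not increase $r_k$. From now on we therefore take the $\xi_k$ to be nonnegative scalars.

Let $N=3$. By continuity, we may assume $\xi_k>0$. Expanding both products shows that (4.4) follows from the three inequalities

$$r_1r_2r_3\ge1,\qquad \sum_kp_k(r_{k+1}r_{k+2}-1)\ge0,\qquad \sum_k\frac{r_k-1}{p_k}\ge0. \tag{4.5}$$

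The first holds because $r_k\ge s_k/s_{k-1}$.

For the second, use $r_{k+1}\ge s_{k+1}/s_k$ and $p_k=s_k+\xi_k^2$ to obtain

$$p_kr_{k+1}r_{k+2}\ge s_{k+2}+(\xi_{k+2}-\xi_{k+1})^2+\frac{s_{k+2}}{s_k}\xi_k^2.$$

The second sum in (4.5) is therefore at least

$$\sum_k\Big(1+\frac{s_{k+2}}{s_k}\Big)\xi_k^2-2\sum_k\xi_k\xi_{k+1},$$

which is nonnegative by Lemma 4.1(b).

For the third, let $u_k=p_k^{-1/2}$ and $t_k=\xi_ku_k<1$. Pairing $r_{k+1}/p_{k+1}$ with $1/p_k$, we obtain, for cycles of any length,

$$\sum_k\frac{r_k-1}{p_k}=\sum_k\frac{t_k^2(u_k^2+u_{k+1}^2)-2t_kt_{k+1}u_ku_{k+1}}{1-t_k^2}. \tag{4.6}$$

Regard the right-hand side as a quadratic form in $u$, and let $g_k=t_k^2/(1-t_k^2)$. For $N=3$, its matrix $M$ has entries $M_{kk}=g_k+g_{k-1}$ and $M_{k,k+1}=-g_kt_{k+1}/t_k$. Hence

$$\det M=\sum_kg_k^2(g_{k+1}+g_{k+2})\Big(1-\frac{t_{k+1}^2}{t_k^2}\Big)=\sum_k\frac{g_k(g_{k+1}+g_{k+2})(g_k-g_{k+1})}{1+g_{k+1}}.$$

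Write $(X,Y,Z)=(g_1,g_2,g_3)$ and $E=XY+YZ+ZX$, and let sums run over cyclic permutations. Then

$$(1+X)(1+Y)(1+Z)\det M=\sum X(Y+Z)(X-Y)(1+X)(1+Z).$$

The homogeneous parts of this polynomial, of degrees three, four and five, are

$$\begin{aligned}
&\textstyle\sum X^2Y-3XYZ,\\
&\textstyle E\big(\sum X^2-E\big)+\big(\sum X^2Y^2-XYZ\sum X\big),\\
&\textstyle XYZ\big(\sum(1+Z/Y)X^2-2E\big).
\end{aligned}$$

The first two are nonnegative by the arithmetic-geometric mean inequality, and the third by Lemma 4.1(b). Lemma 4.1(a) now shows that $M$ is positive semidefinite. This proves (4.5), and hence (4.3).

Now let $N=4$, and take

$$t=(1/27,\ 1/9,\ 1/3,\ 0),\qquad u=(27,\ 9,\ 3,\ 1).$$

These values can be realized when $n\ge3$, by placing the vectors $\xi_k$ along one direction orthogonal to $\omega$. On the right of (4.6), the first two terms are less than $-8/9$, the third is $5/4$, and the fourth is $0$. So the sum is negative.

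Replace $(s_k,\xi_k)$ by $(\lambda s_k,\sqrt\lambda\,\xi_k)$. This fixes $r_k$ and multiplies $p_k$ by $\lambda$. The difference of the two sides of (4.4) becomes

$$\lambda^3p_1p_2p_3p_4\sum_k\frac{r_k-1}{p_k}+O(\lambda^2),$$

which is negative for large $\lambda$. □

For $N=3$, the lowest-order part in $t$ of (4.6) is exactly the Choi-Lam form, which is nonnegative but is not a sum of squares [4]. Thus (4.3) contains that classical inequality as a limiting case. For $n=3$ and $n=4$, (4.3) is a statement about Lyapunov equations with real and complex $2\times2$ matrices, respectively.

We next locate the cyclic order of each individual level set. If $\varepsilon=0$, then $L_a^{-1}w$ is a positive multiple of the gradient of the concave function $\ln(a_1^2-\|a_2\|^2)$, so $N(w)=\infty$.

**Proposition 4.2** *Let $n\ge3$ and $w\in\operatorname{int}\mathcal K^n$, with $\varepsilon=\|w_2\|/w_1>0$. Then*

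$$\max\Big\{3,\ \Big\lfloor\frac{4\pi}\varepsilon-8\pi\Big\rfloor\Big\}\le N(w)<\frac{4\pi}\varepsilon.$$

*There is an absolute constant $\varepsilon_0<1$ such that $N(w)=3$ whenever $\varepsilon>\varepsilon_0$.*

**Proof.** Assume $w=(1,\varepsilon\omega)$ with $\|\omega\|=1$, and put $\bar w=(1,\omega)$. Proposition 4.1 gives $N(w)\ge3$. Its four-point example violates (4.1) strictly for $\bar w$, and hence also for $w$ when $\varepsilon$ is near 1. The example lies in three dimensions, so the threshold does not depend on $n$. By Corollary 3.1, some pair in $\Gamma_w$ has angle greater than $\varepsilon/4$. Lemma 2.1 then gives $N(w)<4\pi/\varepsilon$.

It remains to prove (4.1) when $N\le4\pi/\varepsilon-8\pi$. Scale the points to lie on

$$\mathbb H=\{a\succ0\mid a_1^2-\|a_2\|^2=1\}.$$

With the metric $\|da_2\|^2-da_1^2$, this is hyperbolic space. By (4.2), two points at distance $d$ satisfy $T_e(a,a')=\cosh d$. Since $w=(1-\varepsilon)e+\varepsilon\bar w$, concavity of the logarithm yields

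$$\ln T_w(a,a')\ge(1-\varepsilon)\ln\cosh d+\varepsilon\ln T_{\bar w}(a,a'). \tag{4.7}$$

Consider the one-form $\eta=\omega^Tda_2/a_1$ on $\mathbb H$. We claim that

$$\ln T_{\bar w}(a,a')\ge\int_a^{a'}\eta, \tag{4.8}$$

where the integral is along the geodesic. Write a general point of $\operatorname{int}\mathcal K^n$ as $x=t\hat x$, with $t>0$ and $\hat x\in\mathbb H$. By (4.2),

$$\langle L_x^{-1}\bar w,dx\rangle=d\ln t+\eta.$$

Let $T=T_{\bar w}(a,a')$ and $h=a'/T-a$. The segment from $a$ to $a+h$ projects radially onto the geodesic, so the integral of this form along the segment is $-\ln T+\int_a^{a'}\eta$. On the other hand, $\langle L_{a+sh}^{-1}\bar w,h\rangle$ is nonincreasing in $s$, by Proposition 2.1(b) and continuity in the weight. Its value at $s=0$ is $T/T-1=0$. This proves (4.8).

Next we bound $\eta$ and $d\eta$. At $a=(\cosh r,\nu\sinh r)$, with $r\ge0$ and $\|\nu\|=1$, a tangent vector has the form

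$$v=v_0(\sinh r,\nu\cosh r)+(0,v_\perp),\qquad \nu^Tv_\perp=0.$$

Its squared hyperbolic length is $v_0^2+\|v_\perp\|^2$. Hence $|\eta(v)|$ is at most its length. Also,

$$|d\eta(v,v')|=\frac{\sinh r}{\cosh^2r}\,\big|\omega^T(v_0v_\perp'-v_0'v_\perp)\big|.$$

This is at most one half of the area spanned by $v$ and $v'$.

Let $d_k$ be the side lengths of the geodesic polygon through the $a^{(k)}$, and let $L=\sum_kd_k$. We may assume $L>0$. Reshetnyak's theorem [14] applies to any closed curve of length $L$ in a complete simply connected space of nonpositive curvature. It gives a 1-Lipschitz map from a convex plane region of perimeter $L$ whose restriction to the boundary traces that curve. So our polygon bounds a Lipschitz disc of area at most $L^2/(4\pi)$. Stokes' theorem and the bounds above give

$$\Big|\oint\eta\Big|\le\min\Big\{L,\frac{L^2}{8\pi}\Big\}=\frac{L^2}{\bar L},\qquad \bar L=\max\{L,8\pi\}.$$

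Finally, $\ln\cosh d\ge d^2/(2+d)$ for $d\ge0$. Indeed, both sides vanish at $0$, and comparing their derivatives reduces to $(2+d)^2\le2+2\exp(2d)$. Summing (4.7) and (4.8) over the sides and using the Cauchy-Schwarz inequality, we obtain

$$\sum_k\ln T_w(a^{(k)},a^{(k+1)})\ge(1-\varepsilon)\frac{L^2}{2N+L}-\varepsilon\frac{L^2}{\bar L}.$$

Since $L\le\bar L$, the right-hand side is nonnegative if $2\varepsilon N\le(1-2\varepsilon)\bar L$. This follows from $\bar L\ge8\pi$ and the assumption on $N$. □

## 5 Symmetric Cones of Higher Rank

We now return to a general symmetric cone. For $\rho>0$, let

$$\tau(\rho)=\sup\{\tan\theta(D)\mid \|\phi_\mu(x,y)\|_\infty\le\rho\mu\}.$$

By homogeneity, $\tau(\rho)$ does not depend on $\mu$.

We will reduce upper bounds on $\tau$ to a lemma on exponential sums. Let $\Lambda$ be a finite set of positive numbers, and let $\mathcal E$ be the real span of the functions $\exp(-\lambda s)$, $\lambda\in\Lambda$, on $[0,\infty)$. For $U,V\in\mathcal E$, $t\in\Lambda$ and a fixed $\kappa>0$, put

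$$\sigma(U,V)=\int_0^\infty(UV'-U'V)\,ds,\qquad R_t(U)=\kappa^2\Big(\frac{U(0)^2}2+t\|U\|_2^2\Big)+\frac{\|U'\|_2^2}t.$$

**Lemma 5.1** *We have*

$$|\sigma(U,V)|\le\kappa^{-1}\sqrt{R_t(U)R_t(V)}.$$

*If $\Lambda$ has at most three elements and $\kappa\ge1$, the same holds with $800\kappa^{-3/2}$ in place of $\kappa^{-1}$.*

**Proof.** The first assertion follows from $|\sigma(U,V)|\le\|U\|_2\|V'\|_2+\|U'\|_2\|V\|_2$ and the Cauchy-Schwarz inequality in $\Re^2$.

Suppose that $\Lambda$ has at most three elements. Then $U'$ changes sign at most twice and $U$ tends to zero, so $\int|U'|\le5\|U\|_\infty$. Hence

$$|\sigma(U,V)|\le10\|U\|_\infty\|V\|_\infty\qquad\forall U,V\in\mathcal E. \tag{5.1}$$

If $\Lambda=\{t\}$, then $\sigma=0$. Otherwise, choose $t'\in\Lambda\setminus\{t\}$ and define

$$m(U)=2t\int_0^\infty U(s)\exp(-ts)\,ds,\qquad \psi(s)=\exp(-t's)-2t\int_0^s\exp(-t(s-r)-t'r)\,dr.$$

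Then $\psi\in\mathcal E$, $\psi(0)=1$, $m(\psi)=0$ and $\|\psi\|_\infty\le2$. Let

$$\hat U(s)=m(U)\exp(-ts)+(U(0)-m(U))\psi(s).$$

The function $U-\hat U$ is annihilated by both $m$ and evaluation at $0$. These two functionals are independent, so their common kernel has dimension at most one. The skew-symmetric form $\sigma$ vanishes on that kernel. Therefore

$$\sigma(U,V)=\sigma(\hat U,V)+\sigma(U,\hat V)-\sigma(\hat U,\hat V). \tag{5.2}$$

Since $|m(U)|\le\sqrt{2t}\,\|U\|_2$, we have

$$\|\hat U\|_\infty\le3|m(U)|+2|U(0)|\le8\kappa^{-1}\sqrt{R_t(U)}.$$

Also, $\|U\|_\infty^2\le2\|U\|_2\|U'\|_2\le\kappa^{-1}R_t(U)$. Applying (5.1) to each term of (5.2) gives the constant $10(16\kappa^{-3/2}+64\kappa^{-2})\le800\kappa^{-3/2}$. □

**Proposition 5.1** *For every symmetric cone and every $\rho>0$, we have $\tau(\rho)\le\rho/\sqrt8$. Moreover, there are absolute constants $C_1,C_2>0$ such that, for every irreducible symmetric cone of rank $r\ge2$ and every $\rho\ge1$,*

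$$C_1\rho^{\,q}\le\tau(\rho)\le C_2\rho^{\,q},\qquad q=\begin{cases}0,&\text{if } r=2,\\ 1/2,&\text{if } r=3,\\ 1,&\text{if } r\ge4.\end{cases}$$

**Proof.** Take $\mu=1$. We first prove the upper bounds.

Let $\kappa=\rho/\sqrt2$. If $\|\phi_1(x,y)\|_\infty\le\rho$, then the vectors in Proposition 2.1 can be written as

$$w=e+\kappa^2w',\qquad b=a^{-1}+\kappa^2b',\qquad\text{with}\quad 0\preceq w'\preceq e,\quad b'=L_a^{-1}w'.$$

By Property 2.1, $0\preceq b'\preceq a^{-1}$.

Let $a=\sum_i\lambda_ie_i$ be a spectral decomposition. Let $u_{ij}=u_{ji}$ denote the component of $u$ in the Peirce space $\mathcal V_{ij}$, on which $L_a$ acts as the scalar $(\lambda_i+\lambda_j)/2$. The Peirce multiplication rules [7, 11] give

$$\{u,e_k,v\}=\sum_{i,j}\{u_{ik},e_k,v_{jk}\},\qquad \{u_{ik},e_k,v_{jk}\}\in\mathcal V_{ij}. \tag{5.3}$$

For each $k$, the symmetric bilinear form $\langle w',\{u,e_k,v\}\rangle$ is positive semidefinite. Write it as $\sum_lf_{kl}(u)f_{kl}(v)$ with linear functionals $f_{kl}$, and define

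$$U_{kl}(s)=\sum_if_{kl}(u_{ik})\exp(-\lambda_is).$$

Define $V_{kl}$ from $v$ in the same way. Since $\langle L_au,L_{b'}v\rangle=\sum_k\langle b',\{L_au,e_k,v\}\rangle$, we obtain from (5.3) that

$$\begin{aligned}
\langle L_au,L_{b'}v\rangle&=\sum_{k,i,j}\frac{\lambda_i+\lambda_k}{\lambda_i+\lambda_j}\,\langle w',\{u_{ik},e_k,v_{jk}\}\rangle\\
&=\sum_{k,l}\int_0^\infty(\lambda_kU_{kl}-U_{kl}')V_{kl}\,ds.
\end{aligned} \tag{5.4}$$

Similarly, with $\tilde u_k=\sum_i\lambda_iu_{ik}$,

$$2\sum_l\|U_{kl}'\|_2^2=\langle b',P(\tilde u_k)e_k\rangle\le\langle a^{-1},P(\tilde u_k)e_k\rangle=\langle a,P(u)e_k\rangle.$$

The last equality holds because, by (5.3), both sides equal $\sum_i\lambda_i\langle e,P(u_{ik})e_k\rangle$. Divide by $2\lambda_k$, sum over $k$, and apply (2.2) to the pair $a^{-1},a$. This gives

$$\sum_{k,l}\frac{\|U_{kl}'\|_2^2}{\lambda_k}\le\frac12\langle a,P(u)a^{-1}\rangle\le\langle L_au,L_{a^{-1}}u\rangle. \tag{5.5}$$

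Let $H$ and $S$ be the symmetric and skew-symmetric parts of $L_aL_b$. Since $L_aL_{a^{-1}}$ is symmetric, (5.4) and (5.5) yield

$$\langle u,Sv\rangle=\frac{\kappa^2}2\sum_{k,l}\sigma(U_{kl},V_{kl}),\qquad \langle u,Hu\rangle\ge\sum_{k,l}R_{\lambda_k}(U_{kl}).$$

By Lemma 5.1 and the Cauchy-Schwarz inequality, $\tan\theta(D)\le\kappa/2=\rho/\sqrt8$. If $r=3$ and $\kappa\ge1$, we also obtain $\tan\theta(D)\le400\sqrt\kappa$. For $\kappa<1$ this follows from the preceding bound. An irreducible cone of rank two is an SOC with $n\ge3$, and there $\tau(\rho)\le1$ by Corollary 3.1.

We turn to the lower bounds. For $r=2$, take a residual $c$ with spectral values $0$ and $1$. Then $\varepsilon=1/5$, and Corollary 3.1 gives $\tau(\rho)\ge1/20$.

For $r\ge3$, the classification of simple Euclidean Jordan algebras [7, Chap. V] shows that $\mathcal V$ contains the real symmetric $r\times r$ matrices as a subalgebra with the same unit. Let $p=2$ if $r=3$, and $p=3$ otherwise. Consider the positive semidefinite $p\times p$ matrices

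$$A_0=\operatorname{diag}\{1,\dots,p\},\qquad B_0=\Big[\frac2{i+j}\Big].$$

Their product is $A_0B_0=\mathbf 1\mathbf 1^T+\Omega$, where $\mathbf 1$ is the vector of ones and $\Omega_{ij}=(i-j)/(i+j)$. Pad them with zeros, and let $a=e+tA_0$ and $b=e+tB_0$, with $t>0$. Then

$$a\cdot b-e=t(A_0+B_0)+t^2\mathbf 1\mathbf 1^T\succeq0.$$

Take $t=t_0\rho$, where $t_0>0$ is a sufficiently small absolute constant. For all $\rho\ge1$, the vector $c=(2a\cdot b-2e)^{1/2}$ then satisfies $\|c\|_\infty\le\rho$. Hence $\tau(\rho)\ge\tan\theta(L_aL_b)$.

The real symmetric matrices supported on the positions $(i,p+1)$ and $(p+1,i)$, $i\le p$, form an invariant subspace, which we identify with $\Re^p$. On it, $L_aL_b$ acts as $(I+tA_0/2)(I+tB_0/2)$. The symmetric and skew-symmetric parts of this matrix are

$$H=I+\frac t2(A_0+B_0)+\frac{t^2}4\mathbf 1\mathbf 1^T,\qquad S=\frac{t^2}4\Omega.$$

If $p=2$, take $u=(1,-1)$ and $v=(0,1)$. Then $u^T\Omega v=-1/3$, $\|u\|_H^2=O(1+t)$ and $\|v\|_H^2=O((1+t)^2)$. The ratio in (1.3) is thus at least a positive constant times $t^2/(1+t)^{3/2}$.

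If $p=3$, take $u=(1,-1,0)$ and $v=(0,1,-1)$. Then $u^T\Omega v=-1/30$, and both vectors are orthogonal to $\mathbf 1$. The ratio is thus at least a positive constant times $t^2/(1+t)$.

Since $t=t_0\rho$ and $\rho\ge1$, these are the required lower bounds. □

**Corollary 5.1** *For a symmetric cone $\mathcal K$ and any $\mu>0$, the following are equivalent.*

(a) *$\mathcal K$ is isomorphic to a direct product of second-order cones, half-lines included.*

(b) *The supremum of $\theta(D)$ over all $(x,y)$ is less than $\pi/2$.*

(c) *Every level set of $\phi_\mu$ is 3-cyclically monotone.*

**Proof.** The function $\phi_\mu$ acts separately on the irreducible factors. So the angle is the largest of the angles of the factors, and the cyclic order is the smallest of their cyclic orders. A half-line has angle $0$ and infinite cyclic order. Hence (a) implies (b) and (c), by Corollary 3.1 and Proposition 4.1.

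If (a) fails, some factor has rank at least three. Proposition 5.1 then gives angles arbitrarily close to $\pi/2$. Thus (b) fails, and (c) fails by Lemma 2.1. □

## 6 Applications to Solving the Newton Equation

Consider minimizing $f(\zeta)$ over $\zeta\in\Re^\ell$ subject to $h(\zeta)\in\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$, where $f$ and $h$ are twice continuously differentiable. When the optimality conditions are smoothed by (1.1), a Newton step reduces to the system

$$M\Delta=r,\qquad M=Q+\sum_{i=1}^mA_iD_iA_i^T; \tag{6.1}$$

see [8, Section 7]. Here $Q$ is the Hessian of the Lagrangian, $A=[A_1\ \cdots\ A_m]$ is the transposed Jacobian of $h$, and $D_i$ is the matrix (1.2) for the $i$th cone.

Let $H$ and $S$ be the symmetric and skew-symmetric parts of $M$. Each $D_i$ is a multiple of the identity outside a subspace of dimension at most three. So $H$ is as easy to form as $M$, and $S$ can be applied without being formed.

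Splitting off the symmetric part is a classical technique [5, 17], and its speed is governed by the angle. Corollary 3.1 allows it to be used with coefficients and a rate that are the same for all problems. Let $\pi_0=\pi_1=1$ and $\pi_{k+1}=2\pi_k+\pi_{k-1}$.

**Proposition 6.1** *Suppose that $Q$ is positive semidefinite and $A$ has rank $\ell$. Then, at every iterate and for every $\mu>0$, $H$ is positive definite and $\theta(M)<\pi/4$. Given any $\Delta_0$, define $\Delta_1=H^{-1}(r-S\Delta_0)$ and*

$$\pi_{k+1}\Delta_{k+1}=2\pi_kH^{-1}(r-S\Delta_k)+\pi_{k-1}\Delta_{k-1},\qquad k\ge1.$$

*Then the solution $\Delta$ of* (6.1) *satisfies*

$$\|\Delta_k-\Delta\|_H\le\frac2{(1+\sqrt2)^k+(1-\sqrt2)^k}\,\|\Delta_0-\Delta\|_H.$$

**Proof.** Let $H_i$ be the symmetric part of $D_i$. Each $H_i$ is positive definite, so the assumptions make $H$ positive definite. By Corollary 3.1, $\bar\tau=\max_i\tan\theta(D_i)<1$. Hence

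$$|u^TSv|\le\bar\tau\sum_i\|A_i^Tu\|_{H_i}\|A_i^Tv\|_{H_i}\le\bar\tau\,\|u\|_H\|v\|_H.$$

Thus $\theta(M)<\pi/4$, and $G=-H^{-1}S$ is skew-adjoint with norm less than one in the $H$-inner product.

The vectors $d_k=\pi_k(\Delta_k-\Delta)$ satisfy $d_1=Gd_0$ and $d_{k+1}=2Gd_k+d_{k-1}$. Therefore $d_k=\mathrm i^k\,\mathcal T_k(-\mathrm iG)d_0$, where $\mathcal T_k$ is the Chebyshev polynomial of degree $k$. The operator $-\mathrm iG$ is self-adjoint with spectrum in $[-1,1]$, so $\|d_k\|_H\le\|d_0\|_H$. Solving the recurrence for $\pi_k$ gives the stated bound. □

One Cholesky factorization of $H$ serves for all the steps, and the error bound decreases asymptotically by the factor $\sqrt2-1$ per step.

The angle bound also benefits direct methods. Golub and Van Loan [9] showed that the factors of $M=LU$, formed without pivoting, satisfy

$$\big\||L|\,|U|\big\|_F\le\ell\,\big(\|H\|+\|SH^{-1}S\|\big).$$

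Under the assumptions of Proposition 6.1, the right-hand side is at most $2\ell\|H\|$, and this remains so after any symmetric permutation of $M$. Element growth is therefore controlled when the elimination order is chosen for sparsity alone, as it is for a Cholesky factorization.

Both conclusions also hold for the Alizadeh-Haeberly-Overton system over a product of SOCs, at any interior iterate with $x\cdot y\succ0$, since its blocks are the matrices of Proposition 3.1. For other symmetric cones, Proposition 5.1 gives an angle bound independent of the dimension within each neighborhood $\|\phi_\mu\|_\infty\le\rho\mu$. Corollary 5.1 shows that, for those cones, some restriction on the iterate is necessary.

## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, *Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results*, SIAM J. Optim., 8 (1998), pp. 746–768.

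[2] E. Asplund, *A monotone convergence theorem for sequences of nonlinear mappings*, in Nonlinear Functional Analysis, Proc. Sympos. Pure Math. 18, Part 1, American Mathematical Society, Providence, 1970, pp. 1–9.

[3] S. Bartz, H. H. Bauschke, J. M. Borwein, S. Reich, and X. Wang, *Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative*, Nonlinear Anal., 66 (2007), pp. 1198–1223.

[4] M.-D. Choi and T.-Y. Lam, *Extremal positive semidefinite forms*, Math. Ann., 231 (1977), pp. 1–18.

[5] P. Concus and G. H. Golub, *A generalized conjugate gradient method for nonsymmetric systems of linear equations*, in Computing Methods in Applied Sciences and Engineering, R. Glowinski and J.-L. Lions, eds., Springer, Berlin, 1976, pp. 56–65.

[6] Y.-H. Dai, R. Diao, X.-W. Liu, and R.-J. Zhang, *Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming*, arXiv:2604.04376, 2026.

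[7] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[8] M. Fukushima, Z.-Q. Luo, and P. Tseng, *Smoothing functions for second-order-cone complementarity problems*, SIAM J. Optim., 12 (2002), pp. 436–460.

[9] G. H. Golub and C. Van Loan, *Unsymmetric positive definite linear systems*, Linear Algebra Appl., 28 (1979), pp. 85–97.

[10] M. S. Gowda, R. Sznajder, and J. Tao, *Some P-properties for linear transformations on Euclidean Jordan algebras*, Linear Algebra Appl., 393 (2004), pp. 203–232.

[11] K. McCrimmon, *A Taste of Jordan Algebras*, Springer, New York, 2004.

[12] R. D. C. Monteiro and J.-S. Pang, *On two interior-point mappings for nonlinear semidefinite complementarity problems*, Math. Oper. Res., 23 (1998), pp. 39–60.

[13] R. D. C. Monteiro and T. Tsuchiya, *Polynomial convergence of primal-dual algorithms for the second-order cone program based on the MZ-family of directions*, Math. Programming, 88 (2000), pp. 61–83.

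[14] Yu. G. Reshetnyak, *Inextensible mappings in a space of curvature no greater than K*, Siberian Math. J., 9 (1968), pp. 683–689.

[15] R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math., 17 (1966), pp. 497–510.

[16] M. Shida, S. Shindoh, and M. Kojima, *Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP*, SIAM J. Optim., 8 (1998), pp. 387–396.

[17] O. Widlund, *A Lanczos method for a class of nonsymmetric systems of linear equations*, SIAM J. Numer. Anal., 15 (1978), pp. 801–812.
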